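\documentclass[12pt,fleqn]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\bs}{\boldsymbol}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\allowdisplaybreaks

\title{Tail dependence forces regular variation in a bivariate skew-elliptical family exactly under equiskewness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An elliptical distribution has a positive tail dependence coefficient if and only if its radial variable is regularly varying (index zero being allowed). We determine when this equivalence survives skewing. Fix the correlation $|\rho|<1$ and the skewness $(\theta_1,\theta_2)\in\mathbb R^2$ of a bivariate skew-elliptical distribution. The equivalence holds for all radial laws if and only if $\theta_1=\theta_2$. Whenever $\theta_1\ne\theta_2$, there is a radial density for which $C(u,u)/u$ is a positive constant for all small $u$, although neither margin has a regularly varying lower tail and the lower tail copula does not exist. So no rate of convergence to the coefficient can restore the equivalence. For all parameter values, it is restored by requiring the whole tail copula to exist.
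\end{abstract}

\section{Background and Motivation}

Let $\mathbf X=(X_1,X_2)^T$ have continuous marginal distribution functions $F_1,F_2$ and copula $C$, and put $\lambda_L(u)=C(u,u)/u$. The lower tail dependence coefficient and the lower tail copula are
\[
\lambda_L=\lim_{u\to0^+}\lambda_L(u),\qquad
\Lambda(b_1,b_2)=\lim_{u\to0^+}\frac{C(ub_1,ub_2)}{u}\quad(b_1,b_2>0),
\]
when these limits exist. We call $\mathbf X$ \emph{tail dependent} if $\lambda_L$ exists and is positive. Extreme value theory needs $\Lambda$, but it is the single number $\lambda_L$ that is usually reported. For a general distribution, tail dependence does not imply membership of a domain of attraction (see the discussion in Balkema and Nolde (2010)).

Elliptical distributions are special in this respect. Schmidt (2002) showed that a regularly varying radial variable gives tail dependence, and that tail dependence forces O-regular variation. The theorem of Hult and Lindskog (2002) states that tail dependence is \emph{equivalent} to regular variation. One limit along the diagonal then guarantees regularly varying margins and the whole tail copula. This is the setting of semiparametric methods such as that of Kl\"uppelberg, Kuhn and Peng (2007).

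The standard skew extension of the elliptical class is that of Branco and Dey (2001) and Azzalini and Capitanio (2003). Its best known tail dependent member is the skew-$t$, whose limits were found by Fung and Seneta (2010) and Padoan (2011). Fung and Seneta (2013) showed that, with $\eta$ degrees of freedom, $\lambda_L(u)-\lambda_L=(k+o(1))u^{2/\eta}$, just as for the symmetric $t$. They took this agreement as evidence that the extension is the proper one. Joe and Li (2019) treated other skew-elliptical laws, and Engelke, Opitz and Wadsworth (2019) general random scale constructions. These works assume the form of the radial tail and deduce the dependence. We know of no earlier converse in the skew case.

We ask whether the Hult--Lindskog theorem itself extends. The question is suggested by the part which the quantile matching function $F_2^{-1}\circ F_1$ plays in Fung and Seneta (2013). When the two skewness parameters are equal (``equiskewness'') this function is the identity, and the converse is a linear Mercerian problem, of the kind solved by Drasin and Shea (1976); see Bingham, Goldie and Teugels (1987), Chapter 5. Otherwise the function depends on the unknown radial law, and the problem is nonlinear. We shall see that this distinction decides the answer. Any inequality of the skewness parameters, however slight, allows an oscillation in the radial tail to cancel completely from $\lambda_L(u)$.

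\section{The Bivariate Skew-Elliptical Distribution}

Let $\Sigma=\left(\begin{smallmatrix}1&\rho\\ \rho&1\end{smallmatrix}\right)$ with $|\rho|<1$, let $\bs\theta\in\mathbb R^2$, and put $\bs\delta=\Sigma\bs\theta/\sqrt{1+\bs\theta^T\Sigma\bs\theta}$. Take a centred elliptical vector $(X_0^*,X_1^*,X_2^*)$ with dispersion matrix $\left(\begin{smallmatrix}1&\bs\delta^T\\ \bs\delta&\Sigma\end{smallmatrix}\right)$ and an arbitrary radial variable $R>0$. The skew-elliptical vector $\mathbf X$ has the law of $(X_1^*,X_2^*)$ given $X_0^*>0$. This includes every variance mixture of the skew normal. The skew-$t$ is the case $R^2/3\sim F_{3,\eta}$.

Since we study the lower tail, we write
\begin{equation}
-X_i=RW_i,\qquad W_i=\ba_i\cdot\mathbf U,\qquad i=1,2. \label{model}
\end{equation}
Here $\mathbf U$ is independent of $R$ and uniform on the half $\{\ba_0\cdot\mathbf U>0\}$ of the unit sphere of $\mathbb R^3$. The unit vectors $\ba_0,\ba_1,\ba_2$ are linearly independent, with
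\[
\ba_1\cdot\ba_2=\rho,\qquad \ba_0\cdot\ba_i=-\delta_i=\sin\gamma_i,\qquad|\gamma_i|<\pi/2 .
\]
We have $\gamma_1=\gamma_2$ if and only if $\theta_1=\theta_2$. The vector $\mathbf W=(W_1,W_2)$ has a density, which is positive near the origin. The upper endpoint of $W_i$ is $w_i=\cos\min(\gamma_i,0)$. Put $\bw=(w_1,w_2)$, $\pi_i=P(W_i>0)$, $\pi_{12}=P(W_1>0,W_2>0)$ and $\bar F(x)=P(R>x)$. We call $R$ \emph{regularly varying} if $\bar F>0$ and, for some $0\le\eta<\infty$, $\bar F(rx)/\bar F(x)\to r^{-\eta}$ as $x\to\infty$ for all $r>0$.

For $\Re z\ge0$ let $T(z)=\int_{-\pi/2}^{\pi/2}\cos^zt\,dt$. Spherical coordinates about the axis orthogonal to $\ba_0$ and $\ba_i$, with the identity $T(z)T(z+1)=2\pi/(z+1)$, give
\begin{equation}
m_i(z):=(z+1)E[W_i^z;W_i>0]=\frac1{T(z)}\int_{-\pi/2}^{\gamma_i}\cos^zt\,dt. \label{m}
\end{equation}
For $\bx=(x_1,x_2)$ with positive entries, put
\[
j(z;\bx)=(z+1)E[\min(W_1/x_1,W_2/x_2)^z;\,W_1>0,W_2>0]=j_1+j_2,
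\]
where $j_i$ is the part on which the minimum is $W_i/x_i$. Then $x_i\,\partial j/\partial x_i=-zj_i$. Consider the cone
\[
K(\bx)=\{\by\in\mathbb R^3:\ \ba_0\cdot\by\ge0,\ \ba_1\cdot\by\ge x_1,\ \ba_2\cdot\by\ge x_2\},
\]
and let $S_i$ be its face in the plane $\ba_i\cdot\by=x_i$. The central projection $\by=x_i\mathbf U/W_i$ gives the area integral
\begin{equation}
j_i(z;\bx)=\frac{(z+1)x_i}{2\pi}\int_{S_i}|\by|^{-z-3}\,dS. \label{face}
\end{equation}

Let $\be_0,\be_1,\be_2$ be the basis dual to $\ba_0,\ba_1,\ba_2$. The cone has vertex $\bv=x_1\be_1+x_2\be_2$ and edges $E_k=\{\bv+s\be_k:s\ge0\}$. Write $e^{\kappa(\bx)}$ for its distance from the origin, $\kappa_*=\kappa(\bw)$, and $\by_*$ for the point of $K(\bw)$ nearest the origin. Then
\begin{equation}
\kappa_*>0,\qquad \by_*\cdot\be_1>0,\qquad \by_*\cdot\be_2>0,\qquad\by_*\in E_0. \label{geom}
\end{equation}
Indeed, the nearest point of the wedge $\{\ba_0\cdot\by\ge0,\ \ba_i\cdot\by\ge w_i\}$ is a unit vector in the span of $\ba_0,\ba_i$ which is not parallel to $\ba_0$. These two points differ, so $|\by_*|>1$. The numbers $\by_*\cdot\be_k\ge0$ are the Lagrange multipliers of the three constraints. If the one with $k=1$ or $k=2$ vanished, $\by_*$ would be the nearest point of a wedge, which is impossible. This proves (\ref{geom}).

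The next lemma collects what follows from known results.

\begin{lem}\label{direct}
(i) If $R$ is regularly varying, then $\Lambda$ exists and is positive.

(ii) If $P(RW_i>x)$ is regularly varying for one $i$, then so is $R$.
\end{lem}
\begin{proof}
(i) For $\eta>0$, dominated convergence gives $\Lambda(b_1,b_2)=E\min_i(b_iW_{i+}^\eta/EW_{i+}^\eta)$, where $W_{i+}=\max(W_i,0)$. For $\eta=0$, put $x=\max(x_1,x_2)$ and use
\[
P(W_1>\varepsilon,W_2>\varepsilon)\bar F(x/\varepsilon)\le P(RW_1>x_1,RW_2>x_2)\le\pi_{12}\bar F(x)
\]
together with the analogous bounds for each margin. These give
\begin{equation}
\Lambda(b_1,b_2)=\pi_{12}\min(b_1/\pi_1,b_2/\pi_2). \label{slow}
\end{equation}
(ii) For index $0$, the same marginal bounds give $\bar F(x)\sim P(RW_i>x)/\pi_i$. For index $\eta>0$ we use Theorem 4.2 of Jacobsen et al.\ (2009). It states that if $Y>0$ is independent of $R$, has a finite moment of order above $\eta$, and $EY^{\eta+\ii\omega}\ne0$ for all real $\omega$, then regular variation of $RY$ with index $\eta$ implies that of $R$. Take $Y$ to be $W_i$ given $W_i>0$. On putting $\cos t=e^{-s}$, the integral in (\ref{m}) becomes the Laplace transform of a function which is strictly decreasing on a half-line and zero elsewhere. Such a transform has no zero in $\Re z>0$.
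\end{proof}

Our aim is to prove that, for fixed $\rho$ and $\bs\theta$,
\[
\bigl\{\text{tail dependence implies regular variation, for every law of }R\bigr\}\iff\theta_1=\theta_2 .
\]
Section 3 treats the equiskew case. Section 4 proves the converse of Lemma \ref{direct}(i) for all $\bs\theta$. Section 5 finds, for $\theta_1\ne\theta_2$, an oscillation of the radial tail which leaves $\lambda_L(u)$ unchanged to first order. Section 6 makes the cancellation exact.

\section{Equiskew results}

We first show that the joint tail is a positive mixture of rescaled marginal tails.

\begin{thm}\label{mix}
Let $\theta_1=\theta_2$. There are $t_*>0$ and a finite positive measure $\mu$ on $[t_*,\infty)$, without atoms and depending only on $\rho$ and $\bs\theta$, such that for every law of $R$ and every $x>0$,
\begin{equation}
P(X_1\le-x,\ X_2\le-x)=\int F_1(-xe^t)\,\mu(dt). \label{mixture}
\end{equation}
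\end{thm}
\begin{proof}
Write $\gamma=\gamma_1$, $m=m_1$, $j=j(\cdot\,;1,1)=2j_1$ and $\rho=\cos2\alpha$ with $0<\alpha<\pi/2$. Let a hat denote integration against $e^{-(z+1)t}$. It suffices to show that $j/m=\hat\mu_0$ for an atomless measure $\mu_0\ge0$ on some $[t_*,\infty)$, $t_*>0$. For then $\mu(dt)=e^{-t}\mu_0(dt)$ has mass $j(0)/m(0)\le1$, uniqueness of Mellin transforms gives (\ref{mixture}) for $R=1$, and we can integrate over $R$.

We evaluate (\ref{face}) in polar coordinates, as Owen (1956) did for normal probabilities. The circle $|\by|=e^t$ in the plane $\ba_1\cdot\by=1$ has centre $\ba_1$ and radius $r=\sqrt{e^{2t}-1}$. If $\Theta(t)$ is the angle of its arc in $S_1$, then $2\pi j_1=\int e^{-(z+1)t}d\Theta(t)$. The same formula gives $2\pi m$ when $S_1$ is replaced by the half-plane $\ba_0\cdot\by\ge0$. For $0<a<\pi/2$ put $t_a=-\log\cos a$ and
\[
h_a(t)=\frac1\pi\frac d{dt}\arccos\frac{\tan a}{r}
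=\frac{e^{-t}\sin a}{\pi(1-e^{-2t})\sqrt{\cos^2a-e^{-2t}}},\qquad t>t_a,
\]
with $h_a=0$ elsewhere. The lines $\ba_2\cdot\by=1$ and $\ba_0\cdot\by=0$ lie at distances $\tan\alpha$ and $|\tan\gamma|$ from the centre. They meet where $|\by|=e^{t_\bv}$, with $e^{-2t_\bv}=\cos^2\alpha-\sin^2\gamma$. The foot of the perpendicular from the centre to the first line is in $S_1$ only if $\gamma\ge0$. The foot on the second line is never in $S_1$. Hence, with $\ell=(h_\alpha+h_{|\gamma|})1_{(t_\bv,\infty)}$,
\[
(m,j)=\begin{cases}
(\hat h_{|\gamma|},\ \hat\ell),&\gamma<0,\\
(1/2,\ \hat h_\alpha),&\gamma=0,\\
(1-\hat h_\gamma,\ 2\hat h_\alpha-\hat\ell),&\gamma>0.
\end{cases}
\]
The third line follows from the first by taking complements. If $\gamma=0$, we take $\mu_0(dt)=2h_\alpha(t)dt$.

\emph{The case $\gamma>0$.} Since $\int h_\gamma=1/2$,
\[
j/m=2\hat h_\alpha+(2\hat h_\alpha\hat h_\gamma-\hat\ell)\sum_{n\ge0}\hat h_\gamma^{\,n}.
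\]
Also $t_\bv\ge t_\alpha+t_\gamma$. So it is enough to prove that
\begin{equation}
2(h_\alpha*h_\gamma)(t)\ge h_\alpha(t)+h_\gamma(t),\qquad t>t_\alpha+t_\gamma. \label{conv}
\end{equation}
Put $q=e^{-2t}$ and $s'=q/s$. The left side of (\ref{conv}) is
\[
\frac{\sqrt q\,\sin\alpha\sin\gamma}{\pi^2}\int_{q/\cos^2\gamma}^{\cos^2\alpha}
\frac{ds}{s(1-s)(1-s')\sqrt{(\cos^2\alpha-s)(\cos^2\gamma-s')}}.
\]
In the integrand use
\[
\frac{1-q}{(1-s)(1-s')}=\frac{1+s}{2(1-s)}+\frac{1+s'}{2(1-s')}\ge\frac{\sqrt s}{1-s}+\frac{\sqrt{s'}}{1-s'}.
\]
The first term on the right contributes exactly $h_\gamma(t)$, because
\[
\int_{q/\cos^2\gamma}^{\cos^2\alpha}\frac{ds}{(1-s)\sqrt{(\cos^2\alpha-s)(s\cos^2\gamma-q)}}
=\frac{\pi}{\sin\alpha\sqrt{\cos^2\gamma-q}}.
\]
By symmetry the second contributes $h_\alpha(t)$. This proves (\ref{conv}).

\emph{The case $\gamma<0$.} We use a continuous form of Kaluza's argument for quotients of power series (see Hardy (1949), Chapter IV). The function $b(t)=h_{|\gamma|}(t+t_{|\gamma|})$ is a constant multiple of $(1-e^{-2t}\cos^2\gamma)^{-1}(e^{2t}-1)^{-1/2}$. It is integrable and completely monotone, and $b(0+)=\infty$. For any such $b$ there is a locally integrable, completely monotone $b^\dagger$ with $b*b^\dagger\equiv1$ on $(0,\infty)$ (Gripenberg, Londen and Staffans (1990), Chapter 5, Theorem 5.4).

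Let $\ell_0(t)=\ell(t+t_\bv)$. Since $t_\bv>\max(t_\alpha,t_{|\gamma|})$, the ratio $\ell_0/b$ is a positive combination of the two increasing functions
\[
\frac{1-e^{-2(t+t_{|\gamma|})}}{1-e^{-2(t+t_\bv)}}\left(\frac{1-e^{-2t}}{1-e^{-2(t+t_\bv-t_a)}}\right)^{1/2},\qquad a=\alpha,\ |\gamma|.
\]
So $\ell_0$ is a positive mixture of the functions $b1_{(s,\infty)}$, $s>0$. The convolution of such a function with $b^\dagger$ vanishes for $t\le s$ and equals $1-\int_0^sb(x)b^\dagger(t-x)dx$ for $t>s$, so it is nondecreasing. Therefore $\ell_0*b^\dagger$ is nondecreasing. It is continuous and vanishes at $0$, because $\ell_0$ is bounded. It is thus the distribution function of an atomless measure $\mu_1$, and $\ell_0=b*\mu_1$. Take for $\mu_0$ the translate of $\mu_1$ by $t_\bv-t_{|\gamma|}>0$.
\end{proof}

\begin{thm}\label{equi}
If $\theta_1=\theta_2$ and $\mathbf X$ is tail dependent, then $R$ is regularly varying.
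\end{thm}
\begin{proof}
Given (\ref{mixture}), this is a statement of Drasin--Shea type, and we include the short argument. Put $f(s)=F_1(-e^s)$. Then $\lambda_L(f(s))=\int f(s+t)\mu(dt)/f(s)$. As $\lambda_L>0$ and $t_*>0$, the function $f$ never vanishes and $\liminf_{s\to\infty}f(s+t_*)/f(s)>0$. By Helly's theorem, any sequence $s_n\to\infty$ has a subsequence along which $f(s_n+s)/f(s_n)$ converges, for all real $s$, to a finite nonincreasing $g(s)$ with $g(0)=1$. Dominated convergence gives $\lambda_Lg(s)=\int g(s+t)\mu(dt)$.

The theorem of Lau and Rao (1982) states that, for non-lattice $\mu$, a nonnegative locally integrable solution of this equation on a half-line is almost everywhere a multiple of $e^{-\eta s}$, where $\int e^{-\eta t}\mu(dt)=\lambda_L$ unless the multiple is zero. By monotonicity $g(s)=e^{-\eta s}$ everywhere, and $\eta\ge0$. Since $\eta$ does not depend on the sequence, $F_1(-x)$ is regularly varying. Now apply Lemma \ref{direct}(ii).
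\end{proof}

\section{Tail copula results}

\begin{thm}\label{copula}
For every $|\rho|<1$ and $\bs\theta\in\mathbb R^2$, the variable $R$ is regularly varying if and only if $\Lambda$ exists on $(0,\infty)^2$ and $\Lambda(1,1)>0$.
\end{thm}
\begin{proof}
One direction is Lemma \ref{direct}(i). For the other, suppose that $\Lambda$ exists and $\Lambda(1,1)>0$. Then $\Lambda$ is homogeneous of degree one, and the convergence is locally uniform because $C$ is Lipschitz.

Put $r(u)=\min_i\{-F_i^{-1}(u)/w_i\}$. As $u\to0^+$ this increases continuously to the upper endpoint of $R$. By (\ref{geom}),
\[
C(u,u)\le\bar F(e^{\kappa_*}r(u)),\qquad u\ge\bar F(e^{\kappa_*/2}r(u))\min_iP(W_i>w_ie^{-\kappa_*/2}).
\]
So the endpoint is infinite and $\liminf_{x\to\infty}\bar F(2x)/\bar F(x)>0$. Any sequence $t_n\to\infty$ therefore has a subsequence along which $\bar F(t_nr)/\bar F(t_n)\to g(r)\in(0,\infty)$ for all $r>0$, and $\inf_rg(2r)/g(r)>0$. By dominated convergence every such limit satisfies
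\begin{equation}
G(x_1,x_2)=\Lambda(G_1(x_1),G_2(x_2)), \label{limit}
\end{equation}
where $G_i(x)=E[g(x/W_i);W_i>0]$ and $G(x_1,x_2)=E[g(\max_ix_i/W_i);W_1>0,W_2>0]$.

Suppose first that $\limsup_{x\to\infty}\bar F(Lx)/\bar F(x)=1$ for all $L>1$. Then $g\equiv1$ along some sequence $t_n$, so $\Lambda(\pi_1,\pi_2)=\pi_{12}$. For every $b$,
\[
\Lambda(\pi_1,b)\le\lim_nP(RW_1>t_n,W_2>0)/\bar F(t_n)=\pi_{12},
\]
and likewise $\Lambda(b,\pi_2)\le\pi_{12}$. Monotonicity and homogeneity now give (\ref{slow}). Assume that some other limit $g$ is not constant. The rectangle increments of $G$ are those of the mixture of the laws of $r\mathbf W$ with respect to $-dg(r)$. So they are positive on some square $(0,\varepsilon)^2$, and the $G_i$ are strictly decreasing on $(0,\varepsilon)$. But by (\ref{slow}) and (\ref{limit}) the increments vanish near any point with $G_1(x_1)/\pi_1\ne G_2(x_2)/\pi_2$. This contradiction shows that $\bar F$ is slowly varying.

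In the remaining case there is an $L>1$ with $\sup_rg(Lr)/g(r)<1$ for every limit $g$. Each $G_i$ then decreases continuously and strictly from $\infty$ to $0$. Put $V(b)=\Lambda(1,\infty)-\Lambda(1,b)$. By (\ref{limit}),
\begin{align}
G_1(x_1)V\Bigl(\frac{G_2(x_2)}{G_1(x_1)}\Bigr)&=G(x_1,0+)-G(x_1,x_2)\notag\\
&=\int_{r>x_1}P\Bigl(W_1>\frac{x_1}r,\ 0<W_2\le\frac{x_2}r\Bigr)\,(-dg(r)). \label{strip}
\end{align}
As $\varepsilon\to0$, $P(W_1>s,\,0<W_2\le\varepsilon)=\varepsilon(H(s)+o(1))$ uniformly in $s\in[0,1]$. Here $2\pi H(s)$ is the length of the arc of the great circle $\ba_2\cdot\by=0$ on which $\ba_0\cdot\by>0$ and $\ba_1\cdot\by>s$. The function $H$ is continuous and $H(0)>0$. For fixed $x_2$ and $x_1\to\infty$, (\ref{strip}) is therefore
\[
x_2\int_{r>x_1}H(x_1/r)\,r^{-1}(-dg(r))+o\bigl(g(x_1)/x_1\bigr).
\]
By the two ratio bounds on $g$, this integral is at least a positive multiple of $g(x_1)/x_1$. Dividing the case $x_2=x$ by the case $x_2=1$, we obtain
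\[
V\bigl(b\,G_2(x)/G_2(1)\bigr)/V(b)\to x\qquad(b\to\infty)
\]
for every $x>0$. So $V$ is regularly varying, with an index $-1/\eta<0$ determined by $\Lambda$, and $G_2(x)/G_2(1)=x^{-\eta}$. This holds for every limit $g$. Hence $P(RW_2>x)$ is regularly varying, and Lemma \ref{direct}(ii) completes the proof.
\end{proof}

\section{Unequal skewness results}

In this section $\gamma_1>\gamma_2$, which is no loss of generality when $\theta_1\ne\theta_2$. We write
\[
z=\eta+\ii\omega,\qquad \xi=\omega/\eta,\qquad\zeta=z/\eta=1+\ii\xi.
\]
By (\ref{geom}) the cone $K(\bw)$ is of one of three types:
\begin{itemize}
\item \emph{vertex} type, if $\by_*\cdot\be_0>0$, so that $\by_*=\bv$;
\item \emph{edge} type, if $\by_*\ne\bv$;
\item \emph{borderline} type, if $\by_*=\bv$ and $\by_*\cdot\be_0=0$.
\end{itemize}
Put $\beta=1$ for the vertex type and $\beta=1/2$ otherwise.

\begin{lem}\label{joint}
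(i) There are $c_1,c_2>0$ such that, as $\eta\to\infty$ and $\bx\to\bw$,
\[
z^\beta e^{\kappa(\bx)z}j_i(z;\bx)\to c_i .
\]
For the vertex and edge types the convergence is uniform in $\omega\in\mathbb R$. For the borderline type it holds provided $|z|\,|\bx-\bw|^2\to0$, and the left side is bounded uniformly in $\omega$.

(ii) Let $\eta$ range over a compact subset of $[1,\infty)$, and $\bx$ over a compact set near $\bw$ on which $x_2/x_1$ avoids at most three exceptional values. For any $N$, $j(z;\bx)$ is a finite sum of terms $f(\bx)e^{-\sigma(\bx)z}z^{-\beta'}$, with $f,\sigma$ real and smooth and $\beta'\ge\beta$, plus a remainder which, with its $\bx$-derivatives up to order $N$, is $O(|z|^{-N})$.
\end{lem}
\begin{proof}
Let $\varphi$ be the polar angle in the plane of $S_i$ about the point $x_i\ba_i$. Since $\kappa_*>0$, this point stays away from $K(\bx)$ for $\bx$ near $\bw$. By Stokes' theorem, (\ref{face}) becomes
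\[
j_i=-\frac{x_i}{2\pi}\int_{\partial S_i}|\by|^{-z-1}d\varphi,\qquad\partial S_i=E_0\cup E_{3-i}.
\]
On $E_k$ substitute $\log|\by|=\sigma_k+t^2$, where $e^{\sigma_k}$ is the distance from the origin to the line containing $E_k$. The contribution of $E_k$ is then $e^{-\sigma_kz}I$, where
\[
I=\int_{t_k}^\infty f(t,\bx)e^{-zt^2}dt.
\]
Here $t_k$ is smooth in $\bx$ and has the sign of $\bv\cdot\be_k$. The function $f$ is smooth and decreases rapidly in $t$, as do its derivatives. Integration by parts gives, uniformly in $\Re z\ge1$, the bound $I=O(e^{-\eta\max(t_k,0)^2}|z|^{-1/2})$ and the estimates
\[
I=\begin{cases}
e^{-zt_k^2}\{f(t_k,\bx)/(2t_kz)+O(|z|^{-2})\},&\text{if }t_k(\bw)>0,\\
f(0,\bx)\sqrt{\pi/z}+O(|z|^{-1}),&\text{if }t_k(\bw)<0,\\
\frac12f(0,\bx)\sqrt{\pi/z}+O(|t_k|+|z|^{-1}),&\text{if }t_k(\bw)=0.
\end{cases}
\]
By (\ref{geom}) and continuity, the nearest point of $K(\bx)$ lies on $E_0$, so $\kappa(\bx)=\sigma_0+\max(t_0,0)^2$.

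For the vertex type all $t_k>0$ and $\sigma_k+t_k^2=\kappa(\bx)$. For the edge type $t_0<0$, and $E_1,E_2$ are strictly further from the origin than $E_0$, so the general bound makes them negligible. For the borderline type $t_0=O(|\bx-\bw|)$, while $t_1,t_2>0$. This gives (i), apart from the sign of $c_i$. To find the sign take $z=\eta$ and $\bx=\bw$ in (\ref{face}). The part of $S_i$ where $|\by|\le e^{\kappa_*}+1/\eta$ has area at least a positive multiple of $\eta^{-1-\beta}$, so $c_i>0$.

For (ii), note that $\bv\cdot\be_k$ is linear in $\bx$. It could vanish identically only if $k=0$ and $\be_0\perp\be_1,\be_2$, which would mean $\gamma_1=\gamma_2=0$. So all $t_k\ne0$, except for at most three values of $x_2/x_1$. Each $I$ then has the usual complete expansion, which may be differentiated in $\bx$. The endpoint contributes the powers $z^{-1},z^{-2},\dots$. If $t_k<0$, the stationary point contributes $z^{-1/2},z^{-3/2},\dots$; this does not occur for the vertex type.
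\end{proof}

From now on $\bx$ is the pair of thresholds which match the margins under a Pareto radial tail of index $\eta$:
\[
x_i=m_i(\eta)^{1/\eta}=w_ie^{\kappa_i},\qquad\tau=\kappa_1-\kappa_2,\qquad\lambda=j(\eta;\bx),\qquad p_i=j_i(\eta;\bx)/\lambda .
\]
Thus $p_1+p_2=1$. The responses of the two margins and of the joint tail to a radial oscillation of frequency $\omega$ are
\[
\phi_i(\eta,\omega)=x_i^{-z}m_i(z),\qquad\phi(\eta,\omega)=j(z;\bx)/\lambda .
\]
We shall see in Section 6 that the first order response of $\lambda_L(u)$ is proportional to $p_1\phi_1+p_2\phi_2-\phi$. For an ordering $(d,o)$ of $\{1,2\}$ (the ``dominant'' and the ``other'' margin), this equals $p_d\phi_d(1+A-B)$, where
\[
A=\frac{p_o\phi_o}{p_d\phi_d},\qquad B=\frac{\phi}{p_d\phi_d}.
\]

\begin{thm}\label{mode}
Let $\gamma_1>\gamma_2$ and $\eta_*>0$. There are an ordering $(d,o)$, a bounded open set $\Omega$ with closure in $(\eta_*,\infty)\times(0,\infty)$, and constants $\vartheta<1$, $c_0>0$, such that:
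\begin{enumerate}
\item[(a)] $1+A-B$ has no zero on $\partial\Omega$ and has non-zero Brouwer degree on $\Omega$;
\item[(b)] on $\bar\Omega$, $|A(\eta,\omega)|\le\vartheta$, and $|A(\eta,n\omega)|+|B(\eta,n\omega)|\le\vartheta$ for all $n\ge2$;
\item[(c)] on $\bar\Omega$, $|\phi_d(\eta,n\omega)|\ge c_0n^{1/2-\beta}$ for all $n\ge1$, and Lemma \ref{joint}(ii) applies near $\bx$.
\end{enumerate}
\end{thm}
\begin{proof}
All limits are as $\eta\to\infty$. Apply Stirling's formula and integration by parts to (\ref{m}). This gives $m_i(z)=w_i^zn_i(z)(1-\epsilon_i(z))$, where, uniformly in $\omega$,
\begin{align*}
\gamma_i>0:&\quad n_i=1,&&\epsilon_i\sim\cot\gamma_i\,\cos^z\gamma_i/\sqrt{2\pi z};\\
\gamma_i=0:&\quad n_i=1/2,&&\epsilon_i=0;\\
\gamma_i<0:&\quad n_i=\frac{|\cot\gamma_i|}{(z+1)T(z)}\sim\frac{|\cot\gamma_i|}{\sqrt{2\pi z}},&&\epsilon_i\sim\cot^2\gamma_i/z .
\end{align*}
So $\kappa_i=O(\eta^{-1}\log\eta)$ and $\bx\to\bw$. Using Lemma \ref{joint}(i), with its proviso for the borderline type, we get
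\begin{equation}
\phi_i=e^{-\ii\kappa_i\omega}\frac{n_i(z)}{n_i(\eta)}\,\frac{1-\epsilon_i(z)}{1-\epsilon_i(\eta)},\qquad
\phi=e^{-\ii\kappa(\bx)\omega}\zeta^{-\beta}(1+o(1)). \label{phis}
\end{equation}

\emph{Step 1: which margin dominates.} In the first two cases below, $n_1/n_2$ is constant, and at high frequency the two margins are compared by
\[
\Delta=\log\frac{p_1(1-\epsilon_2(\eta))}{p_2(1-\epsilon_1(\eta))}.
\]

\emph{Case I: $\gamma_1>\gamma_2\ge0$.} Here $\by_*=(\ba_1+\ba_2)/(1+\rho)$, and the cone is of edge type. If $\gamma_2>0$ then $\eta\tau\sim\epsilon_2(\eta)$. If $\gamma_2=0$ then $\eta\tau\to\log2$. In both cases $\tau^{1/\eta}\to\cos\gamma_2$.

Drop the constraint $\ba_0\cdot\by\ge0$ from (\ref{face}). The added points have $|\by|\ge(e^{\kappa_*}+o(1))/\cos\gamma'$, where
\[
\sin\gamma'=(\sin\gamma_1+\sin\gamma_2)/|\ba_1+\ba_2|>\sin\gamma_2 .
\]
So the relative change in $j_i(\eta;\bx)$ is at most $(\cos\gamma'+o(1))^\eta=o(\tau)$. After integration in the direction $\be_0$, the enlarged integrals are a common multiple of
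\[
\int_{e^{\kappa(\bx)}}^\infty\frac{x_i}{\sqrt{r^2-x_i^2}}\,r^{-\eta-1}dr,\qquad i=1,2.
\]
The logarithm of the ratio of the integrands is $(1+o(1))\tau/(1-r^{-2})$, uniformly in $r$, and the mass concentrates at $r=e^{\kappa_*}$. Hence $\log(p_1/p_2)\sim\tau/(1-e^{-2\kappa_*})$. It follows that
\[
\Delta\sim-\eta\tau\quad(\gamma_2>0),\qquad\Delta\sim\tau/(1-e^{-2\kappa_*})\quad(\gamma_2=0).
\]

\emph{Case II: $0>\gamma_1>\gamma_2$.} Put $l_i=|\tan\gamma_i|$ and $D=\log(l_2/l_1)>0$, so that $\eta\tau\to D$. Write $\ba_i=w_i(\mathbf b_i-l_i\ba_0)$ with unit vectors $\mathbf b_i\perp\ba_0$. Then $\by_*=(\mathbf b_1+\mathbf b_2)/(1+\mathbf b_1\cdot\mathbf b_2)$, and the cone is of vertex type.

The section of the cone at height $s=\ba_0\cdot\by$ is the planar wedge $\{\mathbf b_i\cdot\by\ge e^{\kappa_i}+l_is,\ i=1,2\}$. Let $r$ be the distance from the axis $\ba_0$, and $r(s)$ its value at the apex of this wedge. Fix a small $s_0>0$. Up to a common factor and an exponentially small relative error, $j_i(\eta;\bx)$ is
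\[
\int_0^{s_0}\!\!\int_{r(s)}^\infty\frac{e^{\kappa_i}}{\sqrt{r^2-(e^{\kappa_i}+l_is)^2}}\,(r^2+s^2)^{-(\eta+3)/2}\,r\,dr\,ds .
\]
The logarithm of the ratio of the two integrands is $O(\tau+s)$, and as $s\to0$ it equals
\[
\tau+\frac{\tau+(l_1-l_2)s}{r^2-1}+o(\tau+s).
\]
By symmetry and homogeneity, $(\log r)'(0)\to(l_1+l_2)/2$. So under either normalised integrand $r\to e^{\kappa_*}$, and $\eta s$ converges, with its moments, to an exponential variable of mean $2/(l_1+l_2)$. Since $(l_2-l_1)/(l_1+l_2)=\tanh(D/2)$, we obtain
\[
\eta\Delta\to D+\frac{D-2\tanh(D/2)}{e^{2\kappa_*}-1}+\bigl(l_1^{-2}-l_2^{-2}\bigr).
\]
All three terms are positive.

Thus in Cases I and II we have $p_i\to1/2$ and $0\ne\Delta\to0$, and $\Delta$ is eventually of one sign. Take $d=1$ if it is positive and $d=2$ otherwise. When $\xi\to\infty$ as well, $\epsilon_i(z)=o(\Delta)$, and (\ref{phis}) gives
\begin{equation}
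A=e^{-|\Delta|\pm\ii\tau\omega}(1+o(\Delta)),\qquad B=(2+o(1))\,\zeta^{-1/2}e^{-\ii(\kappa(\bx)-\kappa_d)\omega}. \label{AB1}
\end{equation}

\emph{Case III: $\gamma_1\ge0>\gamma_2$.} Now $\eta\tau=\frac12\log\eta+O(1)$. Take $d=1$ and put $q=c_2/c_1$. For bounded $\xi$ we have $|z|\,|\bx-\bw|^2\to0$, so for every type of cone
\begin{equation}
A=(q+o(1))\,\zeta^{-1/2}e^{\ii\tau\omega},\qquad B=(1+q+o(1))\,\zeta^{-\beta}e^{-\ii(\kappa(\bx)-\kappa_d)\omega}. \label{AB2}
\end{equation}
For all $\xi$, both $A$ and $B$ are $O(|\zeta|^{-1/2})$.

In every case $0<\tau\to0$, so $x_2/x_1=e^{-\tau}w_2/w_1$ is not exceptional for large $\eta$. Also $|\phi_d|$ is of exact order $|\zeta|^{-1/2}$ in Case II, where $\beta=1$, and of exact order $1$ otherwise. So (c) holds on any compact subset of $\{\omega>0\}$ on which $\eta$ is large enough.

\emph{Step 2: a box.} Let $\eta_0\to\infty$, and consider
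\[
Q=\{(\eta,\omega):\ \eta_0\le\eta\le\eta_1,\ \ (2N-1)\pi\le\tau(\eta)\omega-\psi\le2N\pi\}.
\]
We shall choose $\eta_1$, $\psi$ and the integer $N$ so that, for large $\eta_0$:
\begin{enumerate}
\item[(Q1)] (b) holds on $Q$ for some $\vartheta<1$;
\item[(Q2)] $|1+A|<|B|$ on the side $\tau\omega-\psi=(2N-1)\pi$, and $|1+A|>|B|$ on the opposite side;
\item[(Q3)] $\omega\sim\omega_0$ on the side $\eta=\eta_0$ and $\omega\sim1.1\,\omega_0$ on the side $\eta=\eta_1$, where $\omega_0\to\infty$.
\end{enumerate}

In Cases I and II put $\psi=0$. Take $\eta_1=\eta_0+\log1.1/|\log\cos\gamma_2|$ if $\gamma_2>0$, and $\eta_1=1.1\eta_0$ otherwise. Across $[\eta_0,\eta_1]$, both $\tau$ and $|\Delta|$ then fall asymptotically by the factor $1.1$. Choose $N$ with $2N\pi\sim3\eta\tau/\Delta^2$ at $\eta=\eta_0$. This quantity tends to infinity, so (Q3) holds. Since $\xi\sim2N\pi/(\eta\tau)$, we have on $Q$
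\[
3/1.21-o(1)\le\xi\Delta^2\le3+o(1).
\]
By (\ref{AB1}), uniformly in $n\ge1$,
\[
1-|A(\eta,n\omega)|\sim|\Delta|,\qquad|B(\eta,n\omega)|\sim2|\Delta|\,(n\xi\Delta^2)^{-1/2}.
\]
As $2\times3/1.21>4$, this gives (Q1). On the first side in (Q2) we have $|1+A|\sim|\Delta|$, while $|B|\ge(2/\sqrt3-o(1))|\Delta|$. On the opposite side $|1+A|\to2$ and $B\to0$. This gives (Q2).

In Case III, the sum $q|\zeta|^{-1/2}+(1+q)|\zeta|^{-\beta}$ decreases strictly from $1+2q$ to $0$ as $\xi$ runs over $[0,\infty)$. Let it equal $1$ at $\xi_*$. Fix $\xi_0\in(\xi_*/2,\xi_*)$ so close to $\xi_*$ that both summands are less than $1$ at $\xi_0$. Take $\eta_1=1.1\eta_0$, $\psi=\frac12\arctan\xi_0$ and $2N\pi\sim\frac12\xi_0\log\eta_0$. Then $\xi\to\xi_0$ uniformly on $Q$, which gives (Q3). By (\ref{AB2}), $|A|$ and $|B|$ have limits less than $1$ whose sum exceeds $1$. The limit of $A$ is negative on the first side in (Q2) and positive on the opposite side, so (Q2) holds. Finally $n\xi_0>\xi_*$ for $n\ge2$. So (Q1) follows from (\ref{AB2}) for bounded $n$, and from the bound $O(|\zeta|^{-1/2})$ for large $n$.

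\emph{Step 3: the degree.} On $Q$ we have $|A|<1$ and $B\ne0$. By (\ref{AB1}) and (\ref{AB2}), there is a continuous branch $Z$ of $\log(B/(1+A))$ with $\Im Z=-(\kappa_*+o(1))\omega$. Fix a large $\eta_0>\eta_*$. By (Q3) we may add a multiple of $2\pi\ii$ to $Z$ so that $\Im Z>0$ on the side $\eta=\eta_0$ and $\Im Z<0$ on the side $\eta=\eta_1$. By (Q2), $\Re Z$ has opposite signs on the other two sides. So $Z$ has degree $\pm1$ on $Q$.

Let $\Omega=\{(\eta,\omega)\in Q:|Z|<\varepsilon\}$, with $0<\varepsilon<\min(1,\min_{\partial Q}|Z|)$. By excision, $Z$ has the same degree on $\Omega$. On $\bar\Omega$,
\[
1+A-B=-Z\,(1+A)\,\frac{e^Z-1}{Z},
\]
and the last two factors have positive real part. This proves (a).
\end{proof}

\section{Main result}

\begin{thm}\label{main}
Fix $|\rho|<1$ and $\bs\theta\in\mathbb R^2$, and let $\mathbf X$ be the skew-elliptical vector (\ref{model}).

(i) If $\theta_1=\theta_2$, then $\mathbf X$ is tail dependent if and only if $R$ is regularly varying.

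(ii) If $\theta_1\ne\theta_2$, there is a radial law with a positive continuous density such that
\[
\lambda_L(u)=\lambda_L>0\qquad\text{for all sufficiently small }u,
\]
while none of $\bar F(x)$, $F_1(-x)$, $F_2(-x)$ is regularly varying and the tail copula $\Lambda$ does not exist. For large $r$ the density is $\eta(\eta+1)r^{-\eta-1}(1+g(\log r))$, with $g$ periodic and not constant. Given $\eta_*>0$ and an integer $k\ge0$, one can take $\eta>\eta_*$ and $g$ arbitrarily small in $C^k$.
\end{thm}
\begin{proof}
Part (i) is Theorem \ref{equi} together with Lemma \ref{direct}(i).

For (ii) we produce a periodic solution from the neutral frequency of Theorem \ref{mode}. This follows the idea of Hopf bifurcation, in the topological spirit of Alexander and Yorke (1978). Matching the quantiles involves a composition, which loses a derivative. We therefore use finite dimensional approximations in place of an implicit function theorem.

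Fix $\Omega$ from Theorem \ref{mode}. All constants below are uniform over $(\eta,\omega)\in\bar\Omega$. For a $2\pi$-periodic function $f=\sum f_ne^{\ii ns}$ put $\|f\|_a^2=|f_0|^2+\sum_{n\ne0}|n|^{2a}|f_n|^2$, and let $H^a$ be the corresponding Sobolev space. Put $l=k+4$.

\emph{Step 1: the equation.} Let $y=\sum_{n\ne0}y_ne^{\ii ns}$ be real, with $\|y\|_l$ small. Put $z_n=\eta+\ii n\omega$ and
\begin{equation}
f_R(r)=\eta(\eta+1)r^{-\eta-1}+\sum_{n\ne0}\frac{y_n}{\phi_d(\eta,n\omega)}\,z_n(z_n+1)r^{-z_n-1}. \label{density}
\end{equation}
This has the form stated in the theorem. By Theorem \ref{mode}(c),
\[
\|g\|_{C^k}=O\Bigl(\sum|n|^{k+5/2}|y_n|\Bigr)=O(\|y\|_l),
\]
so $f_R>0$. Use (\ref{density}) for $r\ge r_0$, with $r_0$ large, and complete it to a positive continuous probability density on $(0,\infty)$. Since $W_i\le1$, the completion does not affect exceedances of thresholds above $r_0$.

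Let $\bx(c)$ be $\bx$ with $x_o$ replaced by $x_oe^{-c/\omega}$. Put $A_n=A(\eta,n\omega)$ and
\[
\chi(c)=\frac{j(\eta;\bx(c))}{\lambda},\qquad
B_n(c)=\frac{j(z_n;\bx(c))}{\lambda p_d\phi_d(\eta,n\omega)},
\]
\[
\mathcal Ay(s)=\sum A_ny_ne^{\ii ns},\qquad\mathcal By(s,c)=\sum B_n(c)y_ne^{\ii ns}.
\]
Then $\chi(0)=1$, $\chi'(0)=p_o\eta/\omega$ and $B_n(0)=B(\eta,n\omega)$.

Integrating $P(rW_i>x)$ against $z(z+1)r^{-z-1}dr$ gives $x^{-z}m_i(z)$, and the joint probability similarly gives $j$. So at the thresholds $e^{-s/\omega}\bx(c)$, for large negative $s$, the exceedance probabilities of $RW_d$, of $RW_o$, and of both, are $e^{\eta s/\omega}$ times
\[
1+y(s),\qquad e^{\eta c/\omega}\Bigl(1+\frac{p_d}{p_o}\mathcal Ay(s+c)\Bigr),\qquad\lambda\bigl(\chi(c)+p_d\mathcal By(s,c)\bigr)
\]
respectively. The two thresholds are quantiles of the same level when
\begin{equation}
\frac\eta\omega\,c+\log\Bigl(1+\frac{p_d}{p_o}\mathcal Ay(s+c)\Bigr)=\log(1+y(s)). \label{match}
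\end{equation}
The $c$-derivative of the left side is close to $\eta/\omega$. So (\ref{match}) has a unique solution $c=c(s)$, which is periodic. Differentiating (\ref{match}) $l$ times shows that $\|c\|_l=O(\|y\|_l)$. Define
\[
\Phi(y)(s)=\frac1{p_d}\log\frac{1+y(s)}{\chi(c(s))+p_d\mathcal By(s,c(s))}.
\]
At $u=e^{\eta s/\omega}(1+y(s))$ we then have $\lambda_L(u)=\lambda\exp\{-p_d\Phi(y)(s)\}$. We need $(\eta,\omega)$ and a small $y\ne0$ for which $\Phi(y)$ is constant.

\emph{Step 2: two estimates.} The space $H^l$ is an algebra, and its norm bounds the derivatives of order less than $l$ uniformly. The chain rule and a change of variable therefore give, for $\|c\|_l$ small,
\begin{equation}
\|f(\cdot+c(\cdot))\|_l\le\bigl(1+O(\|c\|_l)\bigr)\|f\|_l . \label{comp}
\end{equation}
By Lemma \ref{joint}(ii) and Theorem \ref{mode}(c), $B_n(c)$ is a finite sum of terms $f(c)e^{\ii n\sigma(c)}b_n$, with $f,\sigma$ real and smooth and $b_n=O(|n|^{-1/2})$, plus a remainder which is $O(|n|^{-l-1})$ in $C^l$. Each such term contributes to $\mathcal By(s,c(s))$ the function $\sum b_ny_ne^{\ii nt}$, evaluated at $t=s+\sigma(c(s))$ and multiplied by $f(c(s))$. So (\ref{comp}) gives
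\begin{equation}
\|\mathcal By(\cdot,c(\cdot))\|_l=O(\|y\|_{l-1/2}). \label{smooth}
\end{equation}
Now expand $\chi$ and the logarithms in (\ref{match}) and in $\Phi$, and use $p_d+p_o=1$. In $H^l$,
\begin{equation}
\Phi(y)(s)=y(s)+\mathcal Ay(s+c(s))-\mathcal By(s,c(s))+O(\|y\|_l^2). \label{expand}
\end{equation}
By Theorem \ref{mode}(b), $\|\mathcal Ay\|_l\le\vartheta\|y\|_l$. Combine this with (\ref{comp}), (\ref{smooth}) and interpolation between $H^0$ and $H^l$. We find $\vartheta'<1$ and $M_0$ such that, for $\|y\|_l$ small,
\begin{equation}
\|\Phi(y)-y\|_l\le\vartheta'\|y\|_l+M_0\|y\|_0 . \label{high}
\end{equation}
Also $|B_n(c)-B_n(0)|=O(|c|\,|n|^{1/2})$. So replacing $c$ by $0$ in (\ref{expand}) costs $O(\|y\|_l^2)$ in the uniform norm, and
\begin{equation}
\|\Phi(y)-\mathcal Ly\|_0=O(\|y\|_l^2),\qquad\text{where }(\mathcal Ly)_n=(1+A_n-B_n(0))y_n . \label{low}
\end{equation}

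\emph{Step 3: solution.} For $N\ge2$, let $\Pi_N$ be the projection on the modes $1\le|n|\le N$, and let $V_N$ be the space of real trigonometric polynomials with modes $2\le|n|\le N$. Put $M=M_0/(1-\vartheta')$ and
\[
\mathcal D_N=\Omega\times\{\tilde y\in V_N:\|\tilde y\|_l<3M\}.
\]
On the closure of $\mathcal D_N$ define, for small $\varepsilon>0$,
\[
\Psi_\varepsilon(\eta,\omega,\tilde y)=\varepsilon^{-1}\Pi_N\Phi\bigl(\varepsilon(\cos s+\tilde y)\bigr),\qquad\Psi_0=\mathcal L(\cos s+\tilde y).
\]
Domain and target both have real dimension $2N$. By (\ref{low}), $\Psi_\varepsilon$ is a continuous homotopy down to $\varepsilon=0$.

Suppose that $\Psi_\varepsilon$ vanishes at a point of the closure of $\mathcal D_N$. The operator $\mathcal L$ is diagonal, and its entries for $|n|\ge2$ have modulus at least $1-\vartheta$. So (\ref{low}) gives, uniformly in $N$,
\[
|1+A(\eta,\omega)-B(\eta,\omega)|=O(\varepsilon),\qquad\|\tilde y\|_0=O(\varepsilon).
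\]
For small $\varepsilon$ the first estimate excludes $(\eta,\omega)\in\partial\Omega$. If $\varepsilon=0$, the second gives $\tilde y=0$. If $\varepsilon>0$, then $y=\varepsilon(\cos s+\tilde y)$ satisfies $y=\Pi_N(y-\Phi(y))$, so (\ref{high}) gives $\|y\|_l\le M\|y\|_0$. For small $\varepsilon$ it follows that $\|\tilde y\|_l\le M(1+\|\tilde y\|_0)\le2M$. Hence there is an $\varepsilon_0>0$, independent of $N$, such that $\Psi_\varepsilon$ has no zero on $\partial\mathcal D_N$ for $0\le\varepsilon\le\varepsilon_0$.

By Theorem \ref{mode}(b), the restriction of $\mathcal L$ to $V_N$ is joined to the identity through the invertible multipliers $1+t(A_n-B_n(0))$, $0\le t\le1$. So the degree of $\Psi_0$ on $\mathcal D_N$ is, up to sign, that of $1+A-B$ on $\Omega$, which is not zero. For any fixed $\varepsilon\in(0,\varepsilon_0]$, the map $\Psi_\varepsilon$ therefore has a zero $(\eta_N,\omega_N,\tilde y_N)\in\mathcal D_N$ for every $N$.

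Along a subsequence, $(\eta_N,\omega_N)\to(\eta,\omega)\in\bar\Omega$ and $\tilde y_N\to\tilde y$ in $H^{l-1}$, with $\|\tilde y\|_l\le3M$. The corresponding functions $c$ and $\Phi$ converge uniformly. So for $y=\varepsilon(\cos s+\tilde y)$, every Fourier coefficient of $\Phi(y)$ with $n\ne0$ vanishes. Thus $\lambda_L(u)$ is a positive constant for all small $u$.

Since $y_1=\varepsilon/2\ne0$, (\ref{density}) shows that $x^\eta\bar F(x)$ is, for large $x$, a non-constant periodic function of $\log x$. So $R$ is not regularly varying. By Lemma \ref{direct}(ii) neither is $F_1(-x)$ or $F_2(-x)$, and by Theorem \ref{copula} the tail copula does not exist. Finally $\|g\|_{C^k}=O(\varepsilon)$, and $\varepsilon$ may be as small as we please.
\end{proof}

It is instructive to see why this construction is impossible when $\theta_1=\theta_2$, and in particular in the symmetric case. There $\phi_1=\phi_2$, and Theorem \ref{mix} shows that $\phi/\phi_1$ is the characteristic function of an atomless law. So $|\phi|<|p_1\phi_1+p_2\phi_2|$ for every $\omega\ne0$: the margins always respond to an oscillation more strongly than the joint tail does. Unequal skewness puts the two marginal responses out of phase, and their sum can then fall to the size of the joint response.

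Theorems \ref{mix}--\ref{copula} apply in particular to all variance mixtures of the skew normal. The laws in Theorem \ref{main}(ii) are skew-elliptical, but we have not shown that they can be chosen among these mixtures. Nor does the proof identify the smallest index $\eta$ at which such laws occur.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Alexander, J.C. and Yorke, J.A. (1978). Global bifurcations of periodic orbits. \emph{Amer. J. Math.} 100, 263--292.
\item Azzalini, A. and Capitanio, A. (2003). Distributions generated by perturbation of symmetry with emphasis on a multivariate skew $t$-distribution. \emph{J. R. Stat. Soc. B} 65, 367--389.
\item Balkema, G. and Nolde, N. (2010). Asymptotic independence for unimodal densities. \emph{Adv. Appl. Probab.} 42, 411--432.
\item Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). \emph{Regular Variation}. Cambridge University Press.
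\item Branco, M.D. and Dey, D.K. (2001). A general class of multivariate skew-elliptical distributions. \emph{J. Multivariate Anal.} 79, 99--113.
\item Drasin, D. and Shea, D.F. (1976). Convolution inequalities, regular variation and exceptional sets. \emph{J. Analyse Math.} 29, 232--293.
\item Engelke, S., Opitz, T. and Wadsworth, J. (2019). Extremal dependence of random scale constructions. \emph{Extremes} 22, 623--666.
\item Fung, T. and Seneta, E. (2010). Tail dependence for two skew $t$ distributions. \emph{Statist. Probab. Lett.} 80, 784--791.
\item Fung, T. and Seneta, E. (2013). Convergence rate to a lower tail dependence coefficient of a skew-$t$ distribution. arXiv:1312.0983.
\item Gripenberg, G., Londen, S.-O. and Staffans, O. (1990). \emph{Volterra Integral and Functional Equations}. Cambridge University Press.
\item Hardy, G.H. (1949). \emph{Divergent Series}. Oxford University Press.
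\item Hult, H. and Lindskog, F. (2002). Multivariate extremes, aggregation and dependence in elliptical distributions. \emph{Adv. Appl. Probab.} 34, 587--608.
\item Jacobsen, M., Mikosch, T., Rosi\'nski, J. and Samorodnitsky, G. (2009). Inverse problems for regular variation of linear filters, a cancellation property for $\sigma$-finite measures and identification of stable laws. \emph{Ann. Appl. Probab.} 19, 210--242.
\item Joe, H. and Li, H. (2019). Tail densities of skew-elliptical distributions. \emph{J. Multivariate Anal.} 171, 421--435.
\item Kl\"uppelberg, C., Kuhn, G. and Peng, L. (2007). Estimating the tail dependence function of an elliptical distribution. \emph{Bernoulli} 13, 229--251.
\item Lau, K.-S. and Rao, C.R. (1982). Integrated Cauchy functional equation and characterizations of the exponential law. \emph{Sankhy\=a A} 44, 72--90.
\item Owen, D.B. (1956). Tables for computing bivariate normal probabilities. \emph{Ann. Math. Statist.} 27, 1075--1090.
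\item Padoan, S.A. (2011). Multivariate extreme models based on underlying skew-$t$ and skew-normal distributions. \emph{J. Multivariate Anal.} 102, 977--991.
\item Schmidt, R. (2002). Tail dependence for elliptically contoured distributions. \emph{Math. Methods Oper. Res.} 55, 301--327.
\end{list}

\end{document}
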